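# What Can Be Learned from a Teacher Who Abstains Near the Boundary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership queries make monotone DNF formulas and intersections of halfspaces learnable in polynomial time, but the known algorithms ask about points on the class boundary, where a real teacher may have no answer. Blum, Chalasani, Goldman and Slonim (1995) modeled such a teacher by an oracle that never lies but may abstain within distance $r$ of the boundary. They left the learnability of both classes open. We first prove that, assuming local pseudorandom generators and one-way functions, monotone DNF cannot be learned in polynomial time from this oracle, even for $r=1$. We then prove the same for intersections of polynomially many halfspaces. Both results hold even if the examples avoid the boundary by any constant multiple of $r$. On the positive side, we learn an intersection of $k$ halfspaces in $\mathbb R^n$ with an inverse-polynomial margin in time $k^{O(k)}\mathrm{poly}(n)$, under every distribution, even if the teacher lies near the boundary. This is polynomial for up to $O(\log n/\log\log n)$ halfspaces, whereas the algorithm of Blum et al. handles two.

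## 1. Introduction

A learner that chooses its own questions can solve problems that appear intractable from random examples alone. Two classic cases are monotone DNF formulas [1, 2] and intersections of halfspaces [3, 4]. In both, the learner moves from an example to the boundary of the target and then reads off a term or a facet from the answers nearby.

These are the questions that people find hardest to answer. Lang and Baum [5] found that query learning of handwritten digits produced images that belonged to neither class. Blum, Chalasani, Goldman and Slonim [6] therefore introduced two models in which the examples avoid a region of radius $r$ around the boundary, and queries in that region need not be answered properly. With *incomplete boundary queries* (IBQ), the teacher may abstain there. With *unreliable boundary queries* (UBQ), it may also lie. They gave algorithms for intersections of two halfspaces and for some subclasses of monotone DNF, and left general monotone DNF and larger intersections open.

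IBQ is the more generous model. Every label is correct, and even an abstention tells the learner that it has found the boundary. A lower bound that relies on wrong answers says nothing about it. This paper asks: **what can be learned from a teacher who abstains near the boundary?**

First, we consider monotone DNF. We construct formulas for which the teacher can be simulated without knowledge of the formula, although it abstains only at points whose label changes under a single bit flip. Under standard cryptographic assumptions, **the smallest possible radius of abstention already makes monotone DNF hard to learn.**

Second, we carry the construction over to Euclidean space. The resulting polytopes have an inverse-polynomial margin, which can exceed the radius of abstention by any constant factor. Hence **intersections of many halfspaces are also hard to learn from a teacher who never lies.**

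Finally, we give an algorithm whose exponent in the dimension does not grow with the number of halfspaces. It uses queries to measure the distance from positive examples to a facet, without locating the facet. It shows that **nearly logarithmically many halfspaces can be learned in polynomial time, even from a teacher who lies near the boundary.**

Both hard classes are learnable with exact queries. Under our assumptions, therefore, no general transformation can make efficient query algorithms tolerate abstention at the boundary.

## 2. Related Work

The closest work is [6], whose models we use. Other models of missing answers have led to positive results for monotone DNF. The omissions are random in [7, 8], and the running time in [9] may grow with their number. Feldman and Shah [10] separate random omissions from exact queries under cryptographic assumptions. In our setting the omissions are adversarial but confined to the boundary.

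With exact queries, Kwek and Pitt [4] learn intersections of $k$ halfspaces in time polynomial in $n$, $k$ and the bit length. Without queries, the margin algorithm of [11] takes quasi-polynomial time at an inverse-polynomial margin, even for $k=2$. Recent algorithms take time $2^{\tilde O(\sqrt n)}$ for constant $k$ [12], or for polynomial $k$ and inverse-polynomial margin [13]. Cryptographic and statistical query lower bounds exclude polynomial time for every $k=\omega(1)$ [14, 15].

We use several known ideas. Angluin and Kharitonov [16] introduced signatures as a way to neutralize queries, and our encoding of a local generator by conjunctions follows Daniely and Vardi [14]. These two ideas cannot suffice here, since our classes are learnable with exact queries. The amplification in Lemma 1 is related to randomized graph products [17], and its parameters play the role of small amortized free-bit complexity [18]. Our algorithm uses barycentric spanners [19] and boosting [20]. Reflected queries and quadratic hypotheses already appear in [6].

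## 3. Theoretical Analysis

The *distance to the boundary* of a point is the infimum of its distances to points with the other label. We use Hamming distance on $\{0,1\}^n$ and Euclidean distance on $\mathbb R^n$. An oracle of radius $r$ returns the correct label whenever this distance exceeds $r$. At all other points, an **abstaining oracle** (IBQ) returns the correct label or "?", and a **lying oracle** (UBQ) returns any label.

The learner receives labeled examples from an arbitrary distribution on points at distance more than $r$ from the boundary. Against every legal oracle, it must output a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. Any hypothesis that can be evaluated in polynomial time is allowed. In $\mathbb R^n$, the examples have norm at most $R$ and rational coordinates of at most $b$ bits.

Replacing "?" by a fixed label turns an abstaining oracle into a lying one. Thus our lower bounds and our algorithm each hold in both models.

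We identify a Boolean assignment with its set of true variables, and a monotone term with its set of variables. Lemma 1 is proved here because both lower bounds rest on it. The other proofs are in the appendix.

### 3.1 Monotone DNF formulas

Call a random monotone DNF with few terms a *test*. The first lemma builds a formula that tells whether a point passes the test often or rarely. Its error can be made smaller than any fixed inverse power of its size.

**Lemma 1.** *Fix constants $K\ge2$, $B\ge1$ and $\beta\in(0,1]$, and put $\beta'=(\beta/K)^{2(B+2)}$. Let $T$ be a random monotone DNF with at most $K$ terms, and let $p(z)=\Pr[T(z)=1]$. For all $N$ that are large in terms of $K,B,\beta$, there is a random monotone DNF $G$ with at most $N^3$ terms such that, for each $z$:*

1. *if $p(z)=1$, then $G(z)=1$ always;*
2. *if $p(z)\ge\beta$, then $\Pr[G(z)=0]\le N^{-B}$;*
3. *if $p(z)<\beta'$, then $\Pr[G(z)=1]\le N^{-B}$.*

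*Proof.* Let $h=\lfloor\log N/\log(K/\beta)\rfloor$, so that $N^{1/2}\le(K/\beta)^h\le N$ for large $N$. Let $G$ be an OR of $N^2$ independent ANDs, each of $h$ independent copies of $T$. Expanding gives at most $N^2K^h\le N^3$ terms, and (1) is immediate.

In case (2), each AND holds with probability at least $\beta^h\ge1/N$. All of them fail with probability at most $e^{-N}\le N^{-B}$. In case (3), a union bound gives $N^2(\beta')^h\le N^{-B}$. ∎

For a predicate $\Pi:\{0,1\}^c\to\{0,1\}$, a seed $\xi\in\{0,1\}^N$ and a tuple $S=(i_1,\dots,i_c)\in[N]^c$, write $F(S)=\Pi(\xi_{i_1},\dots,\xi_{i_c})$.

**Assumption 1.**

1. *For every integer $a>1$ there are a constant $c$ and a predicate $\Pi$ with the following property. Draw a uniform seed and $N^a$ independent uniform tuples $S_i$ with distinct entries. Every probabilistic polynomial-time algorithm, given the tuples, distinguishes the bits $F(S_i)$ from uniform bits with advantage at most $1/3$ for all large $N$.*
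2. *One-way functions exist.*

**The Role of Assumption 1 (1).** This says that Goldreich's local generator [21] achieves every polynomial stretch. It is the assumption used in [14]. Some computational assumption is necessary, because both classes are learnable without queries if $\mathrm P=\mathrm{NP}$.

**The Role of Assumption 1 (2).** We use it only through Rompel's theorem [22]. It yields a signature scheme in which no polynomial-time adversary, after requesting signatures on messages of its choice, signs a new message with non-negligible probability.

The next lemma produces a chain of small formulas. We cannot evaluate these formulas without the seed, but we can evaluate functions that lie between them.

**Lemma 2.** *Fix a predicate $\Pi$, integers $L\ge2$ and $B\ge1$, and a signature scheme. There is an integer $e$ such that the following holds for every large security parameter $\kappa$, every verification key and every seed of length $N=\kappa^e$. There are a set $\mathcal V$ of at most $N^2$ variables, Boolean functions $A_1,\dots,A_{L-1}$, and random monotone DNFs $f_1,\dots,f_L$ on $\mathcal V$ with at most $N^4$ terms each, such that:*

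1. *From a tuple $S$ and a valid signature on it, one can compute in polynomial time, without the seed, a set $E\subseteq\mathcal V$ with $f_j(E)=F(S)$ for every $j$ and every outcome of the formulas.*
2. *For each fixed $z\subseteq\mathcal V$, with probability at least $1-LN^{-B}$,*
$$f_1(z)\le A_1(z)\le f_2(z)\le\dots\le A_{L-1}(z)\le f_L(z).\tag{1}$$
3. *The $A_j$ do not depend on the outcome of the formulas. They can be computed in polynomial time, without the seed, by an algorithm that requests a value $F(S)$ only after computing a valid signature on $S$.*

**Case Study with Three Formulas.** Take $L=3$ and add four control bits $y$, of which $|y|$ are set. Let the target equal $0,f_1,f_2,f_3,1$ when $|y|=0,1,2,3,4$, respectively. Whenever (1) holds, the following replies are legal.

| $(A_1,A_2)$ | 0 bits set | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $(0,0)$ | 0 | 0 | 0 | ? | 1 |
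| $(0,1)$ | 0 | 0 | ? | 1 | 1 |
| $(1,1)$ | 0 | ? | 1 | 1 | 1 |

Each unknown value has a 0 on one side and a 1 on the other, so the point is on the boundary whatever its label is. The replies do not depend on the random choices in the formulas. The learner therefore cannot steer its queries toward the rare points where (1) fails.

**Proposition 1.** *Under Assumption 1, for every constant $m\ge1$, no polynomial-time algorithm learns monotone DNF from an abstaining oracle of radius $1$. This holds even for $\epsilon=1/4$ and $\delta=1/10$, and even if all examples are at distance more than $m$ from the boundary.*

An oracle of radius $1$ is legal for every larger radius. Taking $m=r$ gives hardness in the IBQ model for each constant $r\ge1$. Radius $0$ gives exact queries, with which the class is learnable [1, 2]. Replacing "?" by $1$ also gives hardness in the false-positive-only model of [6].

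### 3.2 Intersections of many halfspaces

In Euclidean space, a single real coordinate replaces the control bits. The chain of Lemma 2 becomes a convex piecewise linear function that can be computed up to a constant additive error. The target is the region above its graph.

**Proposition 2.** *Under Assumption 1, for every constant $m\ge1$, no algorithm learns intersections of $k$ halfspaces in $\mathbb R^n$ from an abstaining oracle of radius $r$ in time $\mathrm{poly}(n,k,b,R/r)$. This holds even for $\epsilon=1/4$ and $\delta=1/10$, and even if all examples are at distance more than $mr$ from the boundary.*

Adding irrelevant coordinates gives the same conclusion for $k\le n^\gamma$, for any fixed $\gamma>0$.

### 3.3 Intersections of few halfspaces

Our last result is unconditional. It needs no gap between the margin of the examples and the radius of the oracle.

**Proposition 3.** *Let $r>0$. Given $k$ and a number $\Lambda\ge4+2R/r$, an algorithm learns every intersection of $k$ halfspaces in $\mathbb R^n$ from a lying oracle of radius $r$. It uses $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$ examples and runs in time*
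$$(k\log\Lambda)^{O(k)}\,\mathrm{poly}(n,b,1/\epsilon,\log(1/\delta)).$$

We compare this bound with earlier work.

1. The algorithm of [6] is for $k=2$, and needs no bound on $R/r$. Ours depends on $R/r$ through its logarithm, and is polynomial for every fixed $k$ even when $R/r=2^{\mathrm{poly}(n)}$.
2. When $\log\Lambda\le\mathrm{polylog}(n)$, the first factor is at most $k^{O(k)}n^{o(1)}$, as one sees by separating the cases $k\le\sqrt{\log n}$ and $k>\sqrt{\log n}$. The time is then polynomial for $k=O(\log n/\log\log n)$.
3. Without queries, Assumption 1 (1) excludes polynomial time for every $k=\omega(1)$ [14]. Queries thus retain real power when all answers near the boundary are adversarial.

## 4. Conclusions

Under Assumption 1, a truthful teacher who abstains near the boundary is not enough for efficient learning of monotone DNF (Proposition 1) or of general intersections of halfspaces (Proposition 2). For $O(\log n/\log\log n)$ halfspaces with an inverse-polynomial margin, even a teacher who lies near the boundary is enough (Proposition 3). We have not determined the complexity between this range and $k=n^\gamma$. We also do not know whether the power of $\log\Lambda$ can be made independent of $k$.

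## Appendix

### Proof of Lemma 2

We use two published results.

- **Codes [23].** For some constant $\gamma_0>0$ there are binary codes $\mathrm{Enc}$ of constant rate that can be encoded, and decoded from a $\gamma_0$ fraction of errors, in polynomial time.
- **PCPs of proximity [24, 25].** For every $\gamma_1>0$ there are a constant $q$ and a polynomial-time algorithm that converts a circuit with input $w$ into a list of constraints. Each constraint reads $q$ bits of $w$ and of an auxiliary string. If the circuit accepts $w$, an auxiliary string satisfying all constraints can be computed in polynomial time. If some auxiliary string satisfies more than half of them, then $w$ is within relative distance $\gamma_1$ of an accepted input.

**Step 1: certificates.** Pad indices in $[N]$ and signatures to a common length $\mathrm{poly}(\kappa)$. Consider the circuit that accepts exactly the strings
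$$(\mathrm{Enc}(i_1),\dots,\mathrm{Enc}(i_c),\mathrm{Enc}(\mathrm{sig}))$$
in which $\mathrm{sig}$ is a valid signature on $(i_1,\dots,i_c)\in[N]^c$. Apply the second result with $\gamma_1=\gamma_0/(c+1)$.

A *string* will mean an input together with its auxiliary bits. An *$S$-string* is one whose first $c$ blocks encode the entries of $S$. Suppose an $S$-string satisfies more than half of the constraints. Then each of its $c+1$ blocks is within relative distance $\gamma_0$ of the corresponding block of an accepted input. Decoding shows that this input encodes $S$, and recovers a valid signature on $S$.

Define the constants
$$K=2^{c+1},\qquad\beta_0=1,\qquad\beta_j=(\beta_{j-1}/K)^{2(B+2)}\quad(1\le j\le L).$$
Choose an integer $s$ with $(3/4)^s<\beta_L$. Put $t=1+\lceil\log_2(1/\beta_L)\rceil$ and $D=2^{(q+1)s}$.

For any fixed $e$, a tuple has at most $\kappa$ bits once $\kappa$ is large. Hence the length of the strings and the number of constraints are $\kappa^{O(1)}$. Here and below, the exponent in $\kappa^{O(1)}$ does not depend on $e$.

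**Step 2: variables and tests.** The set $\mathcal V$ has two kinds of variables.

- For $l\in[c]$ and $a\in[N]$, the variable $(l,a)$ stands for "$i_l\ne a$".
- For each sequence $J$ of $s$ constraints and each $\varphi:\{0,1\}^{qs}\to\{0,1\}$, the *local statement* $[J,\varphi]$ says that $\varphi$ equals $1$ on the bits read by $J$.

Thus $|\mathcal V|=cN+\kappa^{O(1)}$. A set $z\subseteq\mathcal V$ defines the lists $U_l(z)=\{a:(l,a)\notin z\}$.

Given a signed tuple $S$, compute an $S$-string that satisfies all constraints, and let $E$ be the set of variables whose statements are true. Then $U_l(E)=\{i_l\}$.

For the test, draw $J$, $\varphi$ and functions $\chi_1,\dots,\chi_c:[N]\to\{0,1\}$ uniformly and independently, and put
$$T=\big([J,\varphi]\vee[J,1-\varphi]\big)\wedge\bigwedge_{l=1}^c\ \bigvee_{v\in\{0,1\}}\ \bigwedge_{a:\chi_l(a)\ne v}(l,a).$$
This expands to $K$ terms, a number that does not depend on $s$. The $l$-th factor holds exactly when $\chi_l$ is constant on $U_l(z)$. Let $p_0(z)$ be the probability that the first factor holds. Then
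$$p(z)=p_0(z)\prod_{l=1}^c\min\{1,2^{1-|U_l(z)|}\}.$$
This quantity is computable in polynomial time, and $p(E)=1$. Moreover,
$$p(z)\ge\beta_L\quad\Longrightarrow\quad p_0(z)\ge\beta_L\ \text{ and }\ |U_l(z)|\le t\ \text{ for all }l.\tag{2}$$

**Step 3: refuting a tuple or signing it.** The *premises* of $z$ are its local statements and all the constraints. Say that $z$ *refutes* $S$ if some set of at most $D$ premises is satisfied by no $S$-string. Such a set reads constantly many bits, so refutation can be decided in polynomial time.

*Claim. If $p_0(z)\ge\beta_L$ and $z$ does not refute $S$, then a valid signature on $S$ can be computed in polynomial time.*

Put $D_i=2^{(q+1)(s-i)}$, so $D_0=D$ and $D_s=1$. Call a partial assignment $\sigma$ *$i$-consistent* if every set of at most $D_i$ premises is satisfied by an $S$-string extending $\sigma$. By hypothesis, the empty assignment is $0$-consistent.

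Let $\sigma$ be $i$-consistent with $i<s$, and let $C$ be a constraint. There are at most $2^q$ extensions of $\sigma$ to the positions of $C$. Each extension that is not $(i+1)$-consistent is excluded by at most $D_{i+1}$ premises. Let $W_C$ be the union of these sets, so $|W_C|\le D_i/2$.

Some $S$-string extends $\sigma$ and satisfies $W_C$, and every such string restricts to an $(i+1)$-consistent extension. In particular, at least one such extension exists. Call $C$ *forced* at $(i,\sigma)$ if there is exactly one.

The extensions for two forced constraints $C,C'$ agree on shared positions, because some $S$-string extends $\sigma$ and satisfies $W_C\cup W_{C'}$. Each also satisfies its own constraint and agrees with the encoding of $S$, since $D_{i+1}\ge1$. They therefore combine into one $S$-string that satisfies all forced constraints.

Enumerate all $i<s$ and all $i$-consistent $\sigma$ on at most $qs$ positions. If more than half of the constraints are forced at some $(i,\sigma)$, Step 1 gives a signature. This takes polynomial time. It remains to show that such a pair exists.

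Suppose it does not. Reveal $J=(C_1,\dots,C_s)$ one constraint at a time. Starting from the empty assignment, at step $i$ take the lexicographically first $i$-consistent extension to $C_i$. Given the past, a second such extension exists with probability at least $1/2$. If $Z$ counts the steps at which it does, then $\mathbb E\,2^{-Z}\le(3/4)^s$.

Continue each second extension through the remaining constraints of $J$ to an $s$-consistent assignment. Together with the main path, this gives $Z+1$ assignments to the positions of $J$. They are distinct, because the alternatives leave the main path at different steps. Since $D_s=1$, each satisfies every statement $[J,\psi]$ in $z$.

Thus the first factor of $T$ can hold only if $\varphi$ is constant on these $Z+1$ assignments. Given $J$, this has probability $2^{-Z}$. Hence $p_0(z)\le(3/4)^s<\beta_L$, a contradiction. The claim follows.

**Step 4: a small formula for short lists.** Define $H(z)=1$ if $z$ refutes every $S\in\prod_lU_l(z)$ with $F(S)=0$, and $H(z)=0$ otherwise. Enlarging $z$ shortens the lists and adds premises, so $H$ is monotone. Also $H(E)=F(S)$, because $E$ does not refute the tuple it encodes.

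A *candidate term* is specified by:

- a set $Y$ of at most $Dt^c$ local statements;
- a set $I$ of at most $qsDt^c$ positions of a codeword;
- sets $O_1,\dots,O_c\subseteq\{0,1\}\times\{0,1\}^I$.

It is the term
$$Y\cup\{(l,a):(\xi_a,\mathrm{Enc}(a)|_I)\notin O_l\}.$$
There are $\kappa^{O(1)}$ candidates. Choose $e$ so that there are at most $N$ of them and $|\mathcal V|\le N^2$. Let $H'$ be the OR of those candidates $\tau$ for which $H(\tau)=1$. By monotonicity, $H'\le H$.

We show that $H'(z)=H(z)$ when all lists have size at most $t$. Suppose $H(z)=1$, and choose a refutation for each of the at most $t^c$ tuples that need one. Let $Y$ contain the local statements used. Let $I$ contain the codeword positions that the refutations read in any of the first $c$ blocks. Let
$$O_l=\{(\xi_a,\mathrm{Enc}(a)|_I):a\in U_l(z)\}.$$

The resulting candidate $\tau$ is contained in $z$. Every $S'\in\prod_lU_l(\tau)$ has the same seed bits, and the same code bits on $I$, as some $S\in\prod_lU_l(z)$. If $F(S')=0$, then $F(S)=0$, and the chosen refutation of $S$ also refutes $S'$. Thus $H(\tau)=1$, and so $H'(z)=1$.

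**Step 5: the chain.** Let $G_j$ be the formula of Lemma 1 for the test $T$ with $\beta=\beta_{j-1}$, so that $\beta'=\beta_j$. Define
$$f_j=H'\wedge G_j,\qquad A_j(z)=H(z)\cdot\mathbf 1[p(z)\ge\beta_j].$$
Each $f_j$ has at most $N^4$ terms. Part (1) follows from $p(E)=1$ and $H'(E)=F(S)$.

Fix $z$. With probability at least $1-LN^{-B}$, none of the failures in Lemma 1 occurs at $z$. Assume this, and let $j<L$. If $p(z)<\beta_j$, then $f_j(z)=0=A_j(z)$. If $p(z)\ge\beta_j$, then $G_{j+1}(z)=1$, and $H'(z)=H(z)$ by (2). Hence $f_j(z)\le A_j(z)=f_{j+1}(z)$. This proves part (2).

To compute $A_j(z)$, first compute $p(z)$, and return $0$ if it is below $\beta_j$. Otherwise (2) applies. For each unrefuted tuple in $\prod_lU_l(z)$, compute a signature by Step 3 and then request its value of $F$. These values determine $H(z)$, which proves part (3). ∎

### Proof of Proposition 1

**The target.** We may take $m$ to be an integer. Apply Lemma 2 with $L=2m+1$; the predicate and $B$ are chosen below. Use $L$ copies $z^1,\dots,z^L$ of the variables and $L+1$ control bits $y$. For a function $g$ on subsets of $\mathcal V$, put
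$$\bar g(z^1,\dots,z^L)=\bigvee_{I\subseteq[L],\,|I|=m+1}g\Big(\bigcap_{i\in I}z^i\Big).$$
With $\bar f_{L+1}=1$, the target is
$$f=\bigvee_{j=1}^{L+1}\big(\mathbf 1[|y|\ge j]\wedge\bar f_j\big).$$
It is a monotone DNF with $O(N^2)$ variables and $O(N^4)$ terms.

The example for a signed tuple $S$ has all copies equal to $E$, and has $|y|=m+1$. After at most $m$ flips, we still have $1\le|y|\le L$. Some $m+1$ copies are unchanged, and every set of $m+1$ copies contains an unchanged one. By monotonicity, $\bar f_j=f_j(E)=F(S)$ for every $j\le L$. So the example has label $F(S)$ and is at distance more than $m$ from the boundary.

**The simulator.** On a query with $|y|=j$, reply $0$ if $j=0$, and $1$ if $j=L+1$. Otherwise, with $\bar A_0=0$ and $\bar A_L=1$:

- reply $1$ if $\bar A_{j-1}=1$;
- else reply $0$ if $\bar A_j=0$;
- else reply "?".

Suppose (1) holds at the at most $2^L$ intersections defined by the query. Then it also holds for the barred functions, so the target equals $\bar f_j$ and the first two replies are correct. In the third case, clearing one control bit makes the target $0$, and setting one makes it $1$. The query is then at distance $1$ from the boundary, so abstention is legal.

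**The distinguisher.** Suppose a polynomial-time learner exists. Give it $N^5$ as the bound on the number of terms. For large $N$ it runs in time at most $N^a$, where the integer $a\ge1$ depends only on the learner and $m$. Put $B=a+1$, and take the predicate of Assumption 1 (1) for $N^{a+1}$ tuples.

Given the tuples and challenge bits, generate a signature key pair, sign every tuple and form the examples. Run the learner for at most $N^a$ steps on the uniform distribution over these examples, labeled by the challenge bits. Answer its queries with the simulator. When a value $F(S)$ is requested, use a challenge bit attached to $S$, and reject if there is none. Accept if the learner outputs a hypothesis that agrees with at least $3/4$ of the bits. All of this takes polynomial time.

Suppose the bits are uniform. They are then independent of the example points. There are $2^{O(N^a)}$ possible hypotheses, and by Hoeffding's inequality each reaches agreement $3/4$ with probability at most $\exp(-N^{a+1}/8)$. The acceptance probability is $o(1)$.

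Suppose instead that the bits are $F(S_i)$. Consider the ideal run in which every request for $F$ is answered correctly. The actual run differs from it only if a valid signature on a new tuple is computed. Since the whole experiment takes time $\mathrm{poly}(\kappa)$, this has negligible probability.

The ideal run is independent of the random choices in $f_1,\dots,f_L$. By Lemma 2 (2) and a union bound, all its replies are legal for $f$ except with probability $O(N^aN^{-B})=o(1)$.

For each outcome of $f$, define a legal oracle that gives the ideal simulator's reply wherever that reply is legal, and the true label elsewhere. The learner succeeds against this oracle with probability at least $9/10$. Its run coincides with the ideal run whenever all replies in the latter are legal. Hence the acceptance probability is at least $9/10-o(1)$.

The advantage exceeds $1/3$ for all large $N$ of the form $\kappa^e$, contradicting Assumption 1. ∎

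### Proof of Proposition 2

**The target.** Take $m$ to be an integer, apply Lemma 2 with $L=9m$, and let $V=|\mathcal V|$. Put
$$\theta_L=\frac1L,\qquad\theta_j=\frac{\theta_{j+1}}{(L+1)V},\qquad\zeta=\frac{\theta_1}{V},\qquad\mu=\frac{\zeta}{L},\qquad r=3\mu.$$
For $x\in\mathbb R^{\mathcal V}$ and each term $\tau$ of $f_j$, define
$$g_{j,\tau}(x)=L+1-j-\frac1{\theta_j}\sum_{v\in\tau}x_v,\qquad g(x)=\max\Big\{0,\ \max_{j,\tau}g_{j,\tau}(x)\Big\}.$$
The target is
$$P=\{(x,y)\in\mathbb R^{\mathcal V}\times\mathbb R:\ x_v\ge-\zeta\text{ for all }v,\ \ y\ge\mu g(x)\}.$$
It is an intersection of at most $V+1+LN^4$ halfspaces. Each function $\mu g_{j,\tau}$ has gradient norm at most $\mu V/\theta_1\le1$.

The example for a signed tuple $S$ has $x_v=0$ for $v\in E$, $x_v=1$ otherwise, and $y=\mu L/2$. There are two cases.

- If $F(S)=1$, some $g_{1,\tau}(x)$ equals $L$. The example is at distance at least $\mu L/(2\sqrt2)$ from $P$.
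- If $F(S)=0$, every term contains a variable outside $E$, so every $g_{j,\tau}(x)\le0$. The example lies in $P$, at distance at least $\min\{\zeta,\mu L/(2\sqrt2)\}=\mu L/(2\sqrt2)$ from each defining hyperplane.

In both cases the distance to the boundary exceeds $\mu L/3=mr$.

**The simulator.** On a query $(x,y)$, reply "outside" if some $x_v<-\zeta$. Otherwise put
$$z_j=\{v:x_v\le(L+1)\theta_j\}.$$
Let $j^*$ be the least $j<L$ with $A_j(z_j)=1$, or $L$ if there is none. We claim that if (1) holds at every $z_j$, then
$$L-j^*-1\le g(x)\le L-j^*+2.\tag{3}$$

The negative coordinates of $x$ sum to at least $-V\zeta=-\theta_1$. Hence $g_{j,\tau}(x)\le L+2-j$ always. If $g_{j,\tau}(x)>0$, then $\sum_{v\in\tau}x_v<L\theta_j$, so each $v\in\tau$ has $x_v<L\theta_j+\theta_1\le(L+1)\theta_j$. Then $f_j(z_j)=1$, which forces $j\ge j^*$. This proves the upper bound.

If $j^*=L$, the lower bound is trivial. Otherwise $f_{j^*+1}(z_{j^*})=1$, so some term $\tau$ of $f_{j^*+1}$ satisfies
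$$\sum_{v\in\tau}x_v\le V(L+1)\theta_{j^*}=\theta_{j^*+1}.$$
This gives $g_{j^*+1,\tau}(x)\ge L-j^*-1$, proving (3).

The simulator replies "inside" if $y\ge\mu(L-j^*+2)$, and "outside" if $y<\mu(L-j^*-1)$. Both replies are correct by (3). Otherwise it abstains. In that case $|y-\mu g(x)|\le3\mu=r$. The point $(x,\mu g(x))$ lies in $P$ and all points directly below it lie outside, so abstention is legal.

**The distinguisher.** The dimension, the number of halfspaces, the bit length and $R/r$ are all $N^{O(L)}$, with an absolute constant in the exponent. A polynomial-time learner therefore runs in time $N^a$, where $a$ depends only on the learner and $m$. Each reply is legal provided (1) holds at no more than $L$ sets determined by the query. The distinguisher in the proof of Proposition 1 now applies unchanged, with challenge bit $1$ meaning "outside". ∎

### Proof of Proposition 3

We construct a weak learner with error at most $1/2-1/(16k)$ on any weighted sample, and then boost it. Write the weights of the positive and negative classes as $(1+\Delta)/2$ and $(1-\Delta)/2$. If $|\Delta|>1/(8k)$, a constant hypothesis suffices. Otherwise, let $\mathcal D^+$ and $\mathcal D^-$ be the two conditional distributions.

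Write the target as $P=\{x:d_1(x)\ge0,\dots,d_k(x)\ge0\}$, where each $d_i$ is affine with unit gradient. After renumbering, $\mathcal D^-(d_1<0)\ge1/k$. Put $\rho=1+d_1/r$, so that $\rho<1$ wherever $d_1<0$. Every positive example has $d_i>r$ for all $i$. It also has $d_1\le2R$, since some example has $d_1<0$. Thus $2<\rho\le\Lambda$ on the positive examples.

Write $\tilde x=(1,x)$, and extend affine functions of $x$ to linear functions on $\mathbb R^{n+1}$. For $w=(w_0,w')$, put
$$\pi(w)=\big(w_0,\ d_1(w)-rw_0,\ \dots,\ d_k(w)-rw_0\big)\in\mathbb R^{k+1}.$$
Call $w$ *accepted* if $w_0>0$ and the oracle labels $w'/w_0$ positive. The oracle must label a point positive when all $d_i>r$, and negative when $d_1<-r$. Therefore
$$\pi(w)>0\text{ coordinatewise}\quad\Longrightarrow\quad w\text{ is accepted}\quad\Longrightarrow\quad\rho(w)\ge0.\tag{4}$$

Let $\eta=1/(140k^2)$, and let $\Gamma$ be the set of powers of $1+\eta$ in $[1,\Lambda]$. For a positive example $x$, let $[\rho(x)]$ be $\rho(x)$ rounded down to $\Gamma$, and put $u(x)=\tilde x/[\rho(x)]$. Then $\pi(u(x))>0$ and $1\le\rho(u(x))\le1+\eta$. The maps $\rho$, $\pi$ and $u$ are used only in the analysis.

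**Step 1: a few examples span most of the others.** Draw $M=8k(k+1)$ points from $\mathcal D^+$. Among their vectors $\pi(u(x))$, take a linearly independent subfamily of largest size and, subject to that, of largest volume. Let $a_1,\dots,a_l$ be the corresponding points, so $l\le k+1$. Call a positive example $x$ *spanned* if
$$\pi(u(x))=\sum_{j=1}^l\alpha_j^*\,\pi(u(a_j))\quad\text{with all }|\alpha_j^*|\le1.$$

Suppose a fresh draw is not spanned. Then either adding it increases the rank, or exchanging it for a vector with $|\alpha_j^*|>1$ increases the volume. Its index therefore belongs to every optimal subfamily of the $M+1$ draws. At most $k+1$ indices have this property. By symmetry, the expected unspanned mass is at most $(k+1)/(M+1)<1/(8k)$.

By Markov's inequality, the unspanned mass is at most $1/(4k)$ with probability at least $1/2$. Assume this event.

The algorithm tries every list of at most $k+1$ of the $M$ points, with every assignment of values from $\Gamma$ to them. For each guess it performs Steps 2–4, and it keeps the hypothesis with the least weighted error. It suffices to analyze the correct guess, which gives the algorithm $u_j=u(a_j)$ and $u_0=\sum_{j=1}^lu_j$.

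**Step 2: measuring $\rho$.** For each positive sample point $x$, search over $v\in\Gamma$ and $\alpha\in(\eta\mathbb Z\cap[-1,1])^l$ with $|\sum_j\alpha_j-1|\le4l\eta$. Query the two vectors
$$u_0\pm\frac1\eta\Big(\frac{\tilde x}{v}-\sum_{j=1}^l\alpha_ju_j\Big).\tag{5}$$
If both are accepted for some choice, call $x$ *measured* and record one such value $v(x)$.

If both vectors in (5) have $\rho\ge0$, then $|\rho(x)/v-\sum_j\alpha_j\rho(u_j)|\le\eta\rho(u_0)\le2l\eta$. Hence
$$\Big|\frac{\rho(x)}{v}-\sum_j\alpha_j\Big|\le3l\eta.\tag{6}$$
By (4), every measured point therefore satisfies
$$\Big|\frac{\rho(x)}{v(x)}-1\Big|\le7l\eta\le\frac1{10k}.\tag{7}$$

Every spanned point is measured. Indeed, take $v=[\rho(x)]$ and round each $\alpha_j^*$ to the nearest grid value $\alpha_j$. The images of (5) under $\pi$ are
$$\sum_{j=1}^l\Big(1\pm\frac{\alpha_j^*-\alpha_j}{\eta}\Big)\pi(u_j)\ \ge\ \frac12\pi(u_0)\ >\ 0.$$
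By (4), both vectors must be accepted. Then (6) gives $|\sum_j\alpha_j-1|\le3l\eta+\eta\le4l\eta$, so this choice is included in the search.

**Step 3: fitting a scale.** By linear programming, find an affine function $\hat\rho$ with $|\hat\rho(x)/v(x)-1|\le1/(10k)$ at all measured points. Discard the guess if there is none. For the correct guess, $\rho$ is feasible by (7).

Put $\omega=\max\{\hat\rho,2\}$. At measured points, $|\rho/\hat\rho-1|\le3/(10k)$. The same bound holds for $\rho/\omega$, because $\rho>2$ there. Consequently, the nonnegative function
$$\psi^*=(\rho/\omega-1)^2$$
is below $1/(8k)$ at all measured points. It exceeds $1/4$ wherever $d_1<0$, since there $\rho<1$ and $\omega\ge2$. This last fact needs no accuracy of $\hat\rho$ on the negative examples.

**Step 4: a weak hypothesis.** Consider functions $\psi(x)=Q(x,\omega(x))/\omega(x)^2$, where $Q$ is a polynomial of degree at most two. Solve
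$$\max_Q\ \mathbb E_{\mathcal D^-}\min\{\psi,1/4\}\quad\text{subject to}\quad\psi(x)\le\frac1{8k}\ \text{ at all measured }x.$$
This is a linear program of polynomial size. The function $\psi^*$ is feasible and has value at least $1/(4k)$. For an optimal $\psi$, predict negative exactly when $\psi(x)>1/(8k)$.

Let $e_+$ and $e_-$ be the probabilities of predicting negative under $\mathcal D^+$ and $\mathcal D^-$. Steps 1 and 2 give $e_+\le1/(4k)$. The objective is at most $1/(8k)+e_-/4$, so $e_-\ge1/(2k)$. The correlation of the prediction with the label is
$$(e_--e_+)+\Delta(1-e_+-e_-)\ \ge\ \frac1{4k}-\frac1{8k}=\frac1{8k}.$$
The weighted error is therefore at most $1/2-1/(16k)$.

**Step 5: running time and generalization.** We have $|\Gamma|=O(k^2\log\Lambda)$. The number of guesses, and the number of choices in Step 2, are each $(k\log\Lambda)^{O(k)}$. All numbers are rational, with bit length polynomial in $n$, $b$, $k$, $\log\Lambda$ and the sample size. Success of the weak learner can be checked on the weighted sample, so repetition makes its failure probability exponentially small.

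On a sample of size $M'$, AdaBoost [20] produces a consistent weighted majority after $W=O(k^2\log M')$ rounds. Each weak hypothesis uses one halfspace to choose between two quadratic threshold functions. These hypotheses form a class of VC dimension $O(n^2)$, and weighted majorities of $W$ of them have VC dimension $O(Wn^2\log W)$ [20].

A consistent hypothesis from a class of VC dimension $d$ has error at most $\epsilon$, with probability $1-\delta/2$, once the sample size exceeds a constant times $(d\log(2/\epsilon)+\log(2/\delta))/\epsilon$ [26]. Hence $M'=\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$ suffices, and the stated time bound follows. ∎
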